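# Sparse Higher-Order Transformers Need Exponentially Many Rational Masks to Keep Their Separation Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the basis of a sparse higher-order Transformer can be compressed. The order-$k$ model of Kim, Oh and Hong has one attention mask for each of the $\mathrm{bell}(2k)$ equality patterns of two hyperedges, and they propose looking for a compact subset. We allow arbitrary rational combinations of these masks, fixed independently of the input size, and require that networks without node identifiers still separate every pair of hypergraphs that the full basis separates. For $k\ge3$, we prove that this takes at least

$$h(k)=\binom{k}{\lfloor k/2\rfloor}+\binom{k}{\lfloor k/2\rfloor+1}=\Theta\big(2^k/\sqrt k\big)$$

masks besides global pooling, at any depth and width. With unnormalized aggregation, the bound is exact on $k$-partite hypergraphs, where $h(k)$ explicit binary masks suffice. On arbitrary hypergraphs, $(3/2+o(1))\,h(k)$ integer masks or $\mathcal O(2^kk^3\log k)$ binary masks suffice.

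## 1 Introduction

Permutation equivariant linear maps on order-$k$ tensors have a basis indexed by the $\mathrm{bell}(2k)$ partitions of $2k$ indices [1]. Kim et al. (2021) [2] turned each basis tensor into an attention mask and made the resulting Transformer scalable by keeping states only on the hyperedges of the input. Every mask has its own parameters, and there are already 4,140 masks at order four. They name this growth as a limitation and suggest finding a compact subset of the basis. Following that suggestion, Godfrey et al. (2023) [3] proposed using generators of the partition algebra.

Small families are known to work in two settings. For graphs processed as dense tensors, the $k$ sums along coordinate fibers realize the $k$-WL test [4], and the full basis separates no further graphs [5]. Accordingly, $k$ attention heads suffice [6]. For undirected hypergraphs, symmetry reduces the basis to $\mathcal O(k)$ elements [7]. Neither argument covers sparse ordered data, such as a database table or the user–location–activity triples of [2]. There, a product of generators passes through tuples that are absent from the input and so carry no state.

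The closest work on this setting is the relational color refinement of Scheidt and Schweikardt [8], extended in [9]. It characterizes what can be separated when all overlap types between tuples are available. It does not address how many aggregation operators are needed. Recent lower bounds on the number of attention heads [10, 11] concern a single layer.

**Contributions.** We determine the number of rational masks needed on sparse inputs up to a factor $3/2+o(1)$, and exactly on $k$-partite inputs. First, we show that discarding basis elements saves at most about half of them. Second, for $k\ge 3$ and any family of fewer than $h(k)$ rational masks, we construct two $k$-partite hypergraphs that one full-basis layer separates but that no identifier-free network over the family separates. An exponential bound survives when lower-order tokens are added. Finally, we give matching constructions for unnormalized aggregation. The number $h(k)$ is also the query complexity of identifying a monotone Boolean function, found by Hansel [12], and our optimal masks are built from his chain decomposition.

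## 2 Preliminary

In this section, we define networks over a family of masks and reduce their separation power to a property of colorings.

We write $[k]=\{1,\dots,k\}$ and $\ell=\lfloor k/2\rfloor$. A *list* $a=(a_1,\dots,a_j)$ is a possibly empty sequence of distinct positions in $[k]$. For a $k$-tuple $x$, let $x[a]=(x_{a_1},\dots,x_{a_j})$. A set $S\subseteq[k]$ is identified with its increasing list.

**Sparse hypergraphs.** An input is a finite nonempty set $E\subseteq V^k$ of hyperedges with features $\mathbf A:E\to\mathbb R^d$. It is *featureless* if $\mathbf A$ is constant. It is *$k$-partite* if $E\subseteq V_1\times\dots\times V_k$ for disjoint node sets $V_i$. Let $p(x)$ be the equality pattern of $x$, and let $\mu(x,y)$ be that of the concatenation $(x,y)$.

**Masks and networks.** A *mask* $w(x,y)$ is a rational-valued function of $\mu(x,y)$. It is *binary* if its values are 0 and 1. A *dictionary* $W$ is a finite set of masks. The *full basis* $\mathcal B$ consists of the indicators of the $\mathrm{bell}(2k)$ patterns. A *$W$-network* starts from $s^0(x)=(\mathbf A(x),p(x))$ and applies finitely many layers

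$$s^{t+1}(x)=U_t\Big(s^t(x),\ \Big(\sum_{y\in E}w(x,y)\,g_{t,w}\big(s^t(x),s^t(y)\big)\Big)_{w\in W\cup\{\mathbf 1\}}\Big).\tag{1}$$

It then outputs a function of the multiset of states. The vector-valued maps $U_t$ and $g_{t,w}$ are arbitrary. The constant mask $\mathbf 1$ is global pooling, which we do not count.

Eq. (1) allows any number of softmax or kernel attention heads per mask, since $g$ can supply both numerators and normalizers. In particular, stacks of the sparse order-$k$ layers of [2] are $\mathcal B$-networks. Our constructions use only unnormalized sums, as do the expressiveness proofs in [2]. On finitely many inputs their maps are lookup tables, which ReLU MLPs represent exactly.

A dictionary $W$ is *complete* on a class of inputs if any two inputs in the class that some $\mathcal B$-network separates are also separated by some $W$-network. The network may depend on the pair, but the dictionary may not. When no class is named, we mean all inputs of order $k$.

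**Stable colorings.** Fix two inputs $E,E'$. A coloring of $E\sqcup E'$ is *balanced* if it refines $s^0$ and each color occurs equally often in $E$ and $E'$. A function on $E\sqcup E'$ is *determined* if it is constant on each color class. Let $E_c(x)$ be the set of hyperedges of color $c$ in the input containing $x$. A balanced coloring is *$W$-stable* if

$$x\mapsto\sum_{y\in E_c(x)}w(x,y)\tag{2}$$

is determined for every $w\in W$ and every color $c$. The usual color refinement argument gives the following:

**Lemma 1.** *No $W$-network separates $E$ and $E'$ if and only if $E\sqcup E'$ has a $W$-stable coloring.*

*Proof.* Under a $W$-stable coloring, every $s^t$ is determined, by induction on $t$. Balance then makes the two multisets of states equal.

Conversely, start from the coloring $s^0$ and repeatedly recolor each $x$ by its old color together with all the sums (2). Each round is one layer, with $g$ a one-hot encoding of the color of $y$. The partition eventually stops changing. If no network separates the inputs, the final coloring is balanced, and hence $W$-stable. ∎

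To prove completeness, it therefore suffices to show that every $W$-stable coloring is $\mathcal B$-stable.

## 3 Lower Bounds on the Number of Masks

In this section, we first consider subsets of the basis, then arbitrary dictionaries, and finally networks with additional lower-order tokens.

### 3.1 Pruning the basis saves little

**Proposition 1.** *If $W\subseteq\mathcal B$ is complete, then*

$$|W|\ge\tfrac12\big(\mathrm{bell}(2k)-\mathrm{bell}(k)^2-\mathrm{bell}(k)\big)=\big(\tfrac12-o(1)\big)\,\mathrm{bell}(2k).$$

*Proof.* Call a pattern $\mu(x,y)$ with $x\ne y$ *missed* if $W$ contains neither its indicator nor that of $\mu(y,x)$. Suppose two different missed patterns $\mu(x,y)$ and $\mu(x',y')$ have $p(x)=p(x')$ and $p(y)=p(y')$. Take the inputs $\{x,y\}$ and $\{x',y'\}$, with feature 0 on $x,x'$ and feature 1 on $y,y'$. The coloring by features is $W$-stable, yet the full basis separates the inputs.

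So at most $\mathrm{bell}(k)^2$ patterns are missed. Exactly $\mathrm{bell}(k)$ patterns have $x=y$, and each mask in $W$ accounts for at most two of the remaining patterns. ∎

### 3.2 Merged masks

Proposition 1 leaves open the possibility of merging many patterns into one mask and letting later layers recover the lost information. Our main lower bound limits every such scheme:

**Theorem 1.** *Let $k\ge3$, and let $W$ consist of fewer than $h(k)$ rational masks. There are a set $S^*\subsetneq[k]$ and featureless $k$-partite inputs $E,E'$ with $|E|=|E'|$ such that:*

1. *In every layer of every $W$-network, all hyperedges of $E$ and $E'$ have the same state.*
2. *Every hyperedge of $E$ agrees with some other hyperedge in exactly the positions $S^*$, while no two hyperedges of $E'$ agree on $S^*$.*

*If the masks have integer values of magnitude at most $K\ge2$, we can take $|E|\le K^{\mathcal O_k(1)}$.*

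*Proof.* See Appendix A.1.1. ∎

In database terms, the network cannot tell whether the columns $S^*$ form a key. One full-basis layer can, even with softmax normalization: the mask for agreement in exactly $S^*$ has nonempty rows on $E$ and empty rows on $E'$. Taking $W$ to be the union of the masks over all layers gives the following:

**Corollary 1.** *Let $k\ge3$. A network of the form (1) with $L$ layers, each using its own $r$ rational masks, confuses some pair that one full-basis layer separates, unless $Lr\ge h(k)$.*

Theorem 1 also shows that, for large $k$, the $\mathcal O(k)$ standard generators of the partition algebra are not complete on sparse inputs.

Both rationality and independence of the input size are needed. A single mask whose real values are linearly independent over $\mathbb Q$ encodes all pattern counts. On inputs with at most $m$ hyperedges, so does a single mask whose values are distinct powers of $m+1$. By the size bound in Theorem 1, such polynomial growth of the values is unavoidable with fewer than $h(k)$ integer masks.

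### 3.3 Lower-order tokens

The layers of [2] can also project hyperedges to lower orders, and node states can be kept on the diagonal. We model both on $k$-partite inputs by *token types*. Type $\alpha$ has a position set $F_\alpha\subseteq[k]$ and contributes one token for each distinct projection $x[F_\alpha]$, $x\in E$. Several types may share a position set. Type 0 has $F_0=[k]$ and gives the hyperedges.

Each token's initial state includes its type, and Eq. (1) runs over all tokens. A mask may now be any rational-valued function of the two types and of the set of common positions in which the tokens agree.

**Theorem 2.** *Let $k\ge3$. Allow any finite number of types with $|F_\alpha|<\ell$, and $P$ further types besides type 0. If*

$$(P+1)^2|W|+P<h(k),$$

*then there are featureless $k$-partite inputs satisfying item 2 of Theorem 1 that no such $W$-network separates.*

*Proof.* See Appendix A.1.2. ∎

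Thus tokens for all faces of size below $\ell$ leave the bound unchanged. With arbitrary types, completeness still requires $(P+1)(|W|+1)\ge\sqrt{h(k)}$.

## 4 Compact Complete Dictionaries

Section 3 showed that $h(k)$ masks are necessary. In this section, we attain that number on $k$-partite inputs and then extend the construction to arbitrary inputs.

### 4.1 An optimal dictionary for $k$-partite hypergraphs

Two hyperedges of a $k$-partite input can agree on any of $2^k$ position sets. A dictionary of size $h(k)=o(2^k)$ must therefore recover several counts from one sum.

Divisibility makes this possible. Let $S\subset T\subset S'$, and suppose that the hyperedges fall into groups of exactly $N$ according to their projection to $T$. The number agreeing with a given hyperedge on $S$ is then a multiple of $N$, while the number agreeing on $S'$ lies in $\{1,\dots,N\}$. Once $N$ is known, the difference of the two numbers reveals both.

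For a chain $S_1\subset\dots\subset S_t$, we accordingly use the mask

$$w(x,y)=\sum_{j=1}^t(-1)^{j-1}\,\mathbb 1\big[x[S_j]=y[S_j]\big].\tag{3}$$

It is binary because the indicators are nonincreasing in $j$. We split each of Hansel's chains into its odd-numbered and even-numbered members, and let $\mathcal H_k$ contain the mask (3) for each nonempty half.

**Theorem 3.** *The dictionary $\mathcal H_k$ has $h(k)$ binary masks and is complete on $k$-partite inputs. Hence, for $k\ge3$, the least number of rational masks complete on $k$-partite inputs is exactly $h(k)$.*

*Proof.* See Appendix A.1.3. ∎

### 4.2 Arbitrary hypergraphs

In general, a node may occupy different positions in different hyperedges, or repeat within one. All $\mathrm{bell}(2k)$ patterns then occur, but the number of masks needed grows by at most a constant factor.

**Theorem 4.** *For every $k\ge1$:*

1. *There is an explicit complete dictionary of at most $h(k)+\binom k\ell$ masks with nonnegative integer values.*
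2. *There is an explicit dictionary of at most $2^{k+1}$ such masks with which, on any finite set of inputs, $2L$ layers reproduce any $L$-layer $\mathcal B$-network.*

*Proof.* See Appendix A.1.4. ∎

Table 1 compares these bounds with the size of the full basis.

**Table 1:** Number of masks on arbitrary sparse inputs.

| Order $k$ | Full basis | Necessary (Theorem 1) | Sufficient (Theorem 4) |
|---|---|---|---|
| 3 | 203 | 6 | 9 |
| 4 | 4,140 | 10 | 16 |
| 5 | 115,975 | 20 | 30 |
| 6 | 4,213,597 | 35 | 55 |
| 8 | 10,480,142,147 | 126 | 196 |

### 4.3 Binary masks

The integer values in Theorem 4 depend only on $k$, but they are very large. Binary masks, which only merge patterns, cost at most a further polynomial factor.

**Theorem 5.** *There is a complete dictionary of $\mathcal O(2^kk^3\log k)$ binary masks.*

*Proof.* See Appendix A.1.5. ∎

## 5 Discussion

We showed that the least number of rational masks that preserves the separation power of sparse order-$k$ networks is $\Theta(2^k/\sqrt k)$. For the question raised in [2], this means that the Bell number can be avoided by merging patterns, though not by discarding them, and that exponential growth remains. The growth comes from combining sparsity with ordered hyperedges, since the dense and undirected settings each need only $\mathcal O(k)$ masks.

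Several limitations remain. First, on arbitrary inputs we leave a factor $3/2+o(1)$ for rational masks and a polynomial factor for binary masks, and the binary construction is probabilistic. Second, the upper bounds use unnormalized sums and count masks rather than running time. Only Theorem 4(2) controls depth. Third, the lower bounds are worst-case statements about large, regular hypergraphs, and they do not apply to models given node identifiers.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 1 (Section 3.2)

We need two lemmas. The first uses one independent variable per set of positions, a standard device for realizing information diagrams [13].

**Lemma 2.** *For any positive integers $q=(q_T)_{T\subsetneq[k]}$, there is a $k$-partite hypergraph $E(q)$ in which, for every hyperedge $x$ and every $S\subseteq[k]$, the number of hyperedges $y$ with $y[S]=x[S]$ is*

$$n_S=\prod_{S\subseteq T\subsetneq[k]}q_T.$$

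*Proof.* For each $\tau\in\prod_T[q_T]$, form the hyperedge whose $i$-th node is $(i,(\tau_T)_{T\not\ni i})$. Two such hyperedges agree on $S$ exactly when their coordinates $\tau_T$ agree for all $T\not\supseteq S$. Taking $S=[k]$ shows that distinct $\tau$ give distinct hyperedges. For general $S$, the coordinates with $T\supseteq S$ are free. ∎

Let $\mathcal L$ be the family of subsets of $[k]$ of size $\ell$ or $\ell+1$, so $|\mathcal L|=h(k)$. Since $k\ge3$, these sets are nonempty and proper. On $\mathcal L$, the counts of two such hypergraphs can differ in any rational direction.

**Lemma 3.** *Let $z=(z_S)_{S\subseteq[k]}$ be a nonzero integer vector supported on $\mathcal L$. Let $S^*$ be a largest set in its support, and assume $z_{S^*}>0$. There are $q,q'$ and an integer $\lambda\ge1$ such that the counts $n,n'$ of $E(q),E(q')$ satisfy*

$$n_S-n'_S=\lambda z_S\quad\text{for all }S\subseteq[k],\qquad n'_{S^*}=1.$$

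*Proof.* We choose $q_S,q'_S$ in decreasing order of $|S|$. Put $D_S=\prod_{S\subsetneq T\subsetneq[k]}q_T$, so that $n_S=q_SD_S$, and define $D'_S$ likewise. For $|S|>\ell+1$, take $q_S=q'_S=1$.

*Size $\ell+1$.* Let $T_0,\dots,T_{r-1}$ be the sets of this size in the support of $z$, with $T_0=S^*$ if $r>0$. With $Z=\max_S|z_S|$, define

$$v_j=2Zj,\qquad u_j=v_j+z_{T_j},\qquad\lambda=\prod_{0\le i,j<r}|u_i-v_j|.$$

Each $u_i$ is positive and is not a multiple of $2Z$, so $\lambda\ge1$. Set

$$q_{T_j}=1+\lambda u_j,\qquad q'_{T_j}=1+\lambda v_j,$$

and set both values to 1 on all other sets of this size. The required differences hold at this level, and $n'_{S^*}=1$ if $r>0$.

As in Gödel's coding of sequences, every $q_{T_i}$ is coprime to every $q'_{T_j}$. Indeed, a common prime factor would divide $\lambda(u_i-v_j)$, and hence $\lambda$, which is impossible.

*Size $\ell$.* By this coprimality, $\gcd(D_S,D'_S)=1$. So the equation

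$$q_SD_S-q'_SD'_S=\lambda z_S$$

has an integer solution. Adding a multiple of $(D'_S,D_S)$ makes it positive, and we take the least positive solution. If $r=0$, then $|S^*|=\ell$ and $D_{S^*}=D'_{S^*}=1$. The solution at $S^*$ is then $(1+\lambda z_{S^*},1)$, which gives $n'_{S^*}=1$.

*Size below $\ell$.* Take $q_S=D'_S$ and $q'_S=D_S$, so that $n_S=n'_S$. ∎

*Proof of Theorem 1.* On $k$-partite inputs, $\mu(x,y)$ depends only on $\{i:x_i=y_i\}$. By Möbius inversion, each mask has rational coefficients $\hat w(S)$ with

$$w(x,y)=\sum_{S\subseteq[k]}\hat w(S)\,\mathbb 1\big[x[S]=y[S]\big].$$

The system

$$\sum_{S\in\mathcal L}\hat w(S)\,z_S=0\qquad(w\in W)\tag{4}$$

has fewer equations than unknowns, so it has a nonzero integer solution. Extend it by zero, change its sign if necessary, and apply Lemma 3. Let $E=E(q)$ and $E'=E(q')$, with the same constant feature.

We have $|E|=n_\emptyset=n'_\emptyset=|E'|$. Every row of $w$ sums to $\sum_S\hat w(S)n_S$ on $E$ and to $\sum_S\hat w(S)n'_S$ on $E'$. These sums are equal by (4). The one-color coloring is therefore $W$-stable, which gives item 1.

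Since $n'_{S^*}=1$, no two hyperedges of $E'$ agree on $S^*$. In $E$ we have $n_{S^*}>1$, while $n_T=n'_T=1$ for every $T\supsetneq S^*$. This gives item 2.

For integer masks bounded by $K$, Cramer's rule provides a solution of (4) with entries at most $K^{\mathcal O_k(1)}$ in magnitude. Lemma 3 makes $\mathcal O_k(1)$ choices, each polynomially bounded in $Z$ and the earlier choices. Hence $|E|\le K^{\mathcal O_k(1)}$. ∎

#### A.1.2 Proof of Theorem 2 (Section 3.3)

*Proof.* In $E(q)$, each token of type $\beta$ is the projection of exactly $n_{F_\beta}$ hyperedges. So for $S\subseteq F_\alpha\cap F_\beta$, each token of type $\alpha$ agrees on $S$ with exactly $n_S/n_{F_\beta}$ tokens of type $\beta$. Expand each mask as before, separately for each pair of types. The sum of $w$ from a token of type $\alpha$ over all tokens of type $\beta$ is

$$\frac1{n_{F_\beta}}\sum_{S\subseteq F_\alpha\cap F_\beta}\hat w_{\alpha\beta}(S)\,n_S.\tag{5}$$

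Call type 0 and the $P$ further types *large*. On a vector $z$ supported on $\mathcal L$, impose $z_{F_\beta}=0$ for the $P$ further types. Also impose $\sum_S\hat w_{\alpha\beta}(S)z_S=0$ for every mask and every ordered pair of large types. These are fewer than $h(k)$ equations, so Lemma 3 applies to a nonzero integer solution.

For every type, $n_{F_\beta}=n'_{F_\beta}$. Both inputs thus have the same number $n_\emptyset/n_{F_\beta}$ of tokens of type $\beta$. If $\alpha$ and $\beta$ are both large, (5) takes the same value on both inputs by the imposed equations. Otherwise, every $S$ in (5) has size below $\ell$, so $n_S=n'_S$ and the values again agree. The coloring by types is therefore stable, and the induction in Lemma 1 shows that no network separates the inputs. Item 2 follows as before. ∎

#### A.1.3 Proof of Theorem 3 (Section 4.1)

The lemmas here hold for arbitrary inputs and are reused later. Given a coloring and lists $a,b$ of equal length, define

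$$n^c_{a,b}(x)=\big|\{y\in E_c(x):y[b]=x[a]\}\big|,\qquad n^c_S=n^c_{S,S}.$$

Reordering $a$ and $b$ simultaneously leaves the count unchanged, so we may take $b$ to be a set $T$. For $D\subseteq[k]^2$, say that $(a,b)$ *lies in* $D$ if all pairs $(a_j,b_j)$ belong to $D$. Let

$$\nu_D(x,y)=\{(i,j)\in D:x_i=y_j\},$$

and let $\mathbf h^c_D(x)$ be the histogram of $\nu_D(x,y)$ over $y\in E_c(x)$.

**Lemma 4.** *Suppose the coloring refines $p$. Then $\mathbf h^c_D(x)$ is a linear function of the counts $n^c_{a,T}(x)$ with $(a,T)$ lying in $D$. Its coefficients depend only on $D$, on $p(x)$, and on the pattern of color $c$. Conversely, each of these counts is a fixed sum of entries of $\mathbf h^c_D(x)$.*

*Proof.* By inclusion–exclusion, it suffices to express the number of $y\in E_c(x)$ with $\nu_D(x,y)\supseteq M$, for each $M\subseteq D$. Suppose $M$ contains $(i,j)$ and $(i,j')$ with $j\ne j'$. If the pattern of $c$ has $y_j\ne y_{j'}$, the number is zero. Otherwise, one of the two pairs can be deleted. Pairs $(i,j)$ and $(i',j)$ are handled in the same way using $p(x)$. We end with zero or with a matching, which gives a count $n^c_{a,T}(x)$.

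For the converse, sum the entries indexed by supersets of that matching. ∎

For $D=[k]^2$, the set $\nu_D(x,y)$ and the patterns $p(x),p(y)$ specify $\mu(x,y)$. Hence a balanced coloring is $\mathcal B$-stable as soon as all $n^c_{a,T}$ are determined.

If $n^c_T$ takes a constant value $N^c_T$ on color $c$, then the hyperedges of color $c$ in each input fall into groups of size $N^c_T$ by their projection to $T$. In that case, for every $x$,

$$n^c_{a,T}(x)\in\{0,N^c_T\},\qquad N^c_T\mid n^c_S(x)\quad\text{for }S\subseteq T.\tag{6}$$

**Lemma 5.** *Let $S_1\subset T_1\subset S_2\subset\dots\subset T_{t-1}\subset S_t$, and fix a color $c$ of a balanced coloring. If all $n^c_{T_j}$ and $f=\sum_j(-1)^{j-1}n^c_{S_j}$ are determined, then all $n^c_{S_j}$ are determined.*

*Proof.* We drop the superscript $c$. We first show that $n_{S_j}$ is constant on color $c$ itself, for $j=t,\dots,2$ in turn. The terms of $f$ with larger index are already constant there. Those with smaller index are multiples of $N_{T_{j-1}}$ by (6). Thus $n_{S_j}$ is constant modulo $N_{T_{j-1}}$ on color $c$. A hyperedge $x$ of color $c$ counts itself, so

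$$1\le n_{S_j}(x)\le N_{T_{j-1}},$$

and the residue fixes the value. Finally, $n_{S_1}$ is constant on color $c$ because $f$ and all its other terms are. So (6) applies to every $S_j$.

Now consider any color class. Let $j$ be the least index such that $n_{T_j}$ vanishes on it, or $j=t$ if there is none. For $i<j$ we have $n_{S_i}\ge n_{T_i}>0$ on the class, so $n_{S_i}=N_{S_i}$ by (6). For $i>j$ we have $n_{S_i}\le n_{T_j}=0$. All terms of $f$ except the $j$-th are thus constant on the class. Since $f$ is constant there, so is the $j$-th. ∎

The next lemma is due to Hansel [12]. For completeness, we include a proof using the bracketing of Greene and Kleitman [14].

**Lemma 6.** *The subsets of $[k]$ can be partitioned into $\binom k\ell$ chains, of which $\binom k{\ell+1}$ have at least two members, with the following property. If $S\subset S'$ are two steps apart in a chain, then some $T$ with $S\subset T\subset S'$ belongs to a shorter chain.*

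*Proof.* Write a set as a word with ")" at its members and "(" elsewhere, and match brackets in the usual way. The unmatched symbols form a run of ")" followed by a run of "(". Words with the same matched pairs and $u$ unmatched positions form a chain, with sizes $(k-u)/2,\dots,(k+u)/2$. Each chain contains one set of size $\ell$, and contains one of size $\ell+1$ exactly when $u\ge1$. This gives both counts.

Sets $S\subset S'$ two steps apart differ at consecutive unmatched positions $i<j$. In $T=S\cup\{j\}$, these two positions become matched to each other. So the chain of $T$ has two fewer members. ∎

**Lemma 7.** *Under any $\mathcal H_k$-stable coloring of two arbitrary inputs, every $n^c_S$ is determined.*

*Proof.* We induct on the length of the chain containing $S$. Let $S_1\subset\dots\subset S_t$ be the half of that chain containing $S$. Lemma 6 supplies intermediate sets $T_1,\dots,T_{t-1}$ from shorter chains, and their counts are determined by induction. No such sets are needed when $t=1$. Stability under the mask (3) says that $f$ is determined, so Lemma 5 applies. ∎

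*Proof of Theorem 3.* By Lemma 6, there are $\binom k\ell+\binom k{\ell+1}=h(k)$ nonempty halves. On $k$-partite inputs, $n^c_{a,T}=0$ unless $a=T$. Lemmas 7 and 4 therefore show that every $\mathcal H_k$-stable coloring is $\mathcal B$-stable. Optimality follows from Theorem 1. ∎

#### A.1.4 Proof of Theorem 4 (Section 4.2)

*Proof.* (1) We add to $\mathcal H_k$ one mask for each chain of Lemma 6. Enumerate the pairs $(a,T)$ with $T$ in the chain and $|a|=|T|$ as $(a^1,T_1),(a^2,T_2),\dots$, so that $T_1\supseteq T_2\supseteq\cdots$. The new mask is

$$w(x,y)=\sum_j2^j\,\mathbb 1\big[x[a^j]=y[T_j]\big].$$

Consider a stable coloring. By Lemma 7, the constants $N^c_T$ exist, and $1\le N^c_{T_1}\le N^c_{T_2}\le\cdots$. By (6),

$$\sum_{y\in E_c(x)}w(x,y)=\sum_j2^jN^c_{T_j}\,\varepsilon_j(x),\qquad\varepsilon_j(x)=\mathbb 1\big[n^c_{a^j,T_j}(x)>0\big].$$

Each coefficient exceeds the sum of all earlier ones, so the total fixes every $\varepsilon_j(x)$. Thus all $n^c_{a,T}$ are determined, and Lemma 4 gives completeness.

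(2) Number the lists injectively by nonnegative integers $\iota(a)$. For each $T\subseteq[k]$, take the two masks

$$\mathbb 1\big[x[T]=y[T]\big]\qquad\text{and}\qquad\sum_{|a|=|T|}2^{\iota(a)}\,\mathbb 1\big[x[a]=y[T]\big].$$

Color hyperedges by their pattern and their current state in the network being simulated. In one layer, the masks of the first kind give each $y$ of color $c$ all the numbers $n^c_T(y)$.

In the next layer, for each $T$, each color $c$ and each positive count $N$ that occurs, $y$ sends

$$\tfrac1N\,\mathbb 1\big[y\text{ has color }c\text{ and }n^c_T(y)=N\big]$$

through the second mask for $T$. Then $x$ receives $\sum_a2^{\iota(a)}\mathbb 1[n^c_{a,T}(x)=N]$. The binary expansions of these values give every $n^c_{a,T}(x)$. By Lemma 4, they give the number of hyperedges $y$ of each color and each pattern $\mu(x,y)$, which fixes the next state of $x$. ∎

#### A.1.5 Proof of Theorem 5 (Section 4.3)

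We recover the counts along the subgroup chain $\mathrm{Sym}(1)<\dots<\mathrm{Sym}(k)$, in the manner of Sims's algorithms for permutation groups. Each stage leaves few enough possibilities for random masks to distinguish them. We use the fact that every subgroup of $\mathrm{Sym}(j)$, $j\ge1$, is generated by at most $j-1$ elements [15].

Let $\Omega$ be the set of all lists, so $|\Omega|\le3\,k!$. For a list $b$ of length $j$ and $g\in\mathrm{Sym}(j)$, write $bg=(b_{g(1)},\dots,b_{g(j)})$. A relation between lists of equal length is *invariant* if it is preserved by all maps $(a,b)\mapsto(ag,bg)$.

Call an invariant relation $Z$ *admissible* if there is an invariant equivalence relation $\approx$ on $\Omega$ such that every row $\{b:(a,b)\in Z\}$ is a union of at most $k$ classes of $\approx$. Let $\mathcal Z$ be the set of admissible relations.

**Lemma 8.** $\log|\mathcal Z|=\mathcal O(2^kk^2\log k)$.

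*Proof.* Fix an order on the subsets of $[k]$. To describe $\approx$, record two things for each set $T$: the subgroup $\Gamma_T=\{g:Tg\approx T\}$, and a list $r_T\approx T$ whose underlying set is as early as possible.

These data specify $\approx$. Every list $b=Tg$ is equivalent to $r(b)=r_Tg$. Reordering does not change which underlying sets occur in a class. So $b\approx b'$ requires that $r(b)$ and $r(b')$ have the same underlying set $T_0$. In that case, write $r(b)=T_0u$ and $r(b')=T_0u'$. Then $b\approx b'$ holds exactly when $uu'^{-1}\in\Gamma_{T_0}$.

There are at most $(k!)^k$ choices for each $\Gamma_T$, and hence at most $((k!)^k|\Omega|)^{2^k}$ choices for $\approx$. By invariance, $Z$ is specified by its $2^k$ rows at increasing lists. Given $\approx$, each row has at most $(|\Omega|+1)^k$ choices. Altogether, $|\mathcal Z|\le(4\,k!)^{(2k+1)2^k}$. ∎

The next lemma rests on an observation of Odlyzko [16].

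**Lemma 9.** *Let $\Lambda\subseteq\mathbb R^n$ be a subspace of dimension at most $\delta$. A uniformly random $R\in\{0,1\}^{r\times n}$ fails to be injective on $\Lambda$ with probability less than $2^{\delta-r}$.*

*Proof.* Take a basis $v_1,v_2,\dots$ of $\Lambda$ in reduced echelon form. Fix all columns of $R$ except the one at the pivot of $v_j$. This fixes $Rv_1,\dots,Rv_{j-1}$. For $Rv_j$ to lie in their span, the remaining column must lie in an affine space of dimension at most $j-1$. Such a space projects injectively onto at most $j-1$ coordinates, so it has at most $2^{j-1}$ binary points. Summing $2^{j-1-r}$ over $j$ proves the claim. ∎

*Proof of Theorem 5.* Let $D_i=[i]^2\cup\{(j,j):j\in[k]\}$, and write $a\sim_ib$ if $(a,b)$ lies in $D_i$. Equivalently, some permutation of the positions $1,\dots,i$ maps $a$ to $b$ entrywise. Thus $\sim_i$ is an invariant equivalence relation, and $\sim_1$ is equality. Each class of $\sim_i$ is a union of at most $i$ classes of $\sim_{i-1}$, since $\mathrm{Sym}(i-1)$ has index $i$ in $\mathrm{Sym}(i)$.

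*Choice of masks.* Fix $i\in\{2,\dots,k\}$. For each pair of equality patterns, let $\Phi$ be the linear map of Lemma 4 from counts to histograms, with $D=D_i$. For $Z,Z'\in\mathcal Z$, define

$$\Lambda(\Phi,Z,Z')=\Big\{\Phi\Big(\big(\xi_T\,(\mathbb 1_Z(a,T)-\mathbb 1_{Z'}(a,T))\big)_{a\sim_iT}\Big):\ \xi\in\mathbb R^{2^k}\Big\}.$$

These are at most $\mathrm{bell}(k)^2|\mathcal Z|^2$ subspaces, each of dimension at most $2^k$. By Lemmas 8 and 9 and a union bound, some binary matrix $R_i$ with $\mathcal O(2^kk^2\log k)$ rows is injective on all of them.

The columns of $R_i$ are indexed by subsets of $D_i$. Each row $\rho$ thus defines a binary mask $w(x,y)=\rho(\nu_{D_i}(x,y))$. Let $W$ consist of $\mathcal H_k$ and these masks for all $i$. Then $|W|=\mathcal O(2^kk^3\log k)$.

*Completeness.* Fix a $W$-stable coloring and a color $c$. We show by induction on $i$ that $n^c_{a,b}$ is determined whenever $a\sim_ib$. The case $i=1$ is Lemma 7, which also provides the constants $N^c_T$.

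Assume the claim for $i-1$. Fix a hyperedge $x$, and put $C[b]=\{y[b]:y\in E_c(x)\}$. Suppose that $b\sim_{i-1}b'$ and that $C[b]$ meets $C[b']$. Then $n^c_{b,b'}$ is positive at some hyperedge of color $c$, and hence at all of them. So $C[b]\subseteq C[b']$, and by symmetry $C[b]=C[b']$.

Define $b\approx b'$ to mean that $b\sim_{i-1}b'$ and $C[b]=C[b']$. This is an invariant equivalence relation. Consider the invariant relation

$$Z(x)=\{(a,b):a\sim_ib,\ x[a]\in C[b]\}.$$

By the previous paragraph, a row of $Z(x)$ meets each class of $\sim_{i-1}$ in either the empty set or a single class of $\approx$. The row lies in one class of $\sim_i$, so it is a union of at most $k$ classes of $\approx$. Hence $Z(x)\in\mathcal Z$.

Now let $x,x'$ have the same color. They have the same pattern, so Lemma 4 uses the same map $\Phi$ for both. By (6), $n^c_{a,T}(x)=N^c_T\,\mathbb 1_{Z(x)}(a,T)$ for $a\sim_iT$, and likewise for $x'$. Therefore

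$$\mathbf h^c_{D_i}(x)-\mathbf h^c_{D_i}(x')\in\Lambda\big(\Phi,Z(x),Z(x')\big).$$

Stability says that $R_i$ maps this difference to zero. Since $R_i$ is injective on the subspace, the histograms agree. By Lemma 4, so do all counts lying in $D_i$, which completes the induction.

At $i=k$, every $n^c_{a,T}$ is determined. The coloring is thus $\mathcal B$-stable, and $W$ is complete. ∎
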